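# The Exact Minimax Risk Margin for Adaptive Selective Conformal Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective predictor has two thresholds: one decides when to answer, the other how cautious the answer is. Among threshold pairs with acceptance probability at least $\pi$, a certifier should reject all pairs with selected risk above $\alpha$ and retain all pairs with risk at most $\alpha-\gamma$. We ask which confidence score makes this hardest, and how small the margin $\gamma$ can then be. For bounded monotone losses, the hardest score is a *perfect* one. At every sample size $n$, we characterise exactly the error probabilities that any certifier can attain over scores for which abstaining does not increase risk. Over all scores, for $\alpha\le1/2$, the minimax margin is $(2z^*+o(1))\sqrt{\alpha(1-\alpha)/(n\pi)}$, where $z^*$ is an explicit Brownian quantile. In the high-confidence limit, $z^*$ corresponds to a Bonferroni correction for exactly $2/\alpha$ tests, although the grid is infinite. We also give a finite-sample joint certificate whose risk and acceptance legs hold for every score with no dependence on the grid size. A $\sqrt{\log(1/\alpha)}$ factor remains necessary even if only one pair is returned.

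## 1 Introduction

A selective predictor answers when a confidence score $g$ exceeds a threshold $\tau$. A second threshold $\lambda$ sets the size of its prediction set. An operator who tunes both on one sample needs a guarantee on the selected risk, the acceptance probability and the utility of the pair finally chosen.

Yu and Liu [1] give such a guarantee on a grid of $m$ pairs. Their inclusion lemma places the certified set $\widehat{\mathcal G}$ between two population sets. Apart from acceptance floors, it reads
$$
\{R_{\rm sel}\le\alpha-\gamma\}\ \subseteq\ \widehat{\mathcal G}\ \subseteq\ \{R_{\rm sel}\le\alpha\},
$$
with $\gamma$ of order $\sqrt{\log(m/\delta)/(n\pi)}$ at failure probability $\delta$. This margin determines which policies the returned pair is guaranteed to compete with. It treats all confidence scores alike, and it diverges as the grid is refined.

We ask how the cost of tuning depends on the *quality* of the score. One might expect a good score to help. It does lower the risk, but it raises the cost of tuning.

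Take $\alpha=\delta=0.05$ and the classical rule that certifies a pair when at least 59 points are accepted and none is wrong. If the score is independent of the loss, this rule is valid simultaneously over all pairs. If the score ranks the errors perfectly, it can certify an unsafe pair with probability above $0.62$, and 59 must be raised to 117 (Section 5). A perfect score puts the errors in the least confident $\alpha$-fraction of the accepted inputs. Lowering acceptance by the factor $1-\alpha$, and retuning $\lambda$, therefore replaces the whole error set and gives the search a fresh chance to be lucky.

We show that this effect determines the minimax margin, and that no certifier avoids it.

**Contributions.**

1. **Exact finite-sample characterisation (Theorem 1).** Over scores for which abstaining does not increase risk, perfect scores are least favourable and rules that compare two counts are minimax among all certifiers.
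2. **Exact asymptotic margin (Theorem 2).** With no assumption on the score, we find the minimax constant. Thresholding the empirical selected risk attains it.
3. **Effective grid size (Theorem 3).** The limiting multiplicity is $2/\alpha$.
4. **Joint certificate and lower bound (Corollary 8, Proposition 9).** We remove $m$ from the risk and acceptance legs for every score, and show that returning only one pair does not remove the factor $\sqrt{\log(1/\alpha)}$.

**Organisation.** Section 2 reviews earlier work. Section 3 gives the setting and the algorithm, and Section 4 the theorems and proofs. Section 5 evaluates the formulas, Section 6 discusses scope, and Section 7 concludes.

## 2 Related Work

Table 1 compares the closest results.

**Table 1.** What each work establishes.

| Work | Thresholds tuned | Risk bound free of $m$ | Lower bound for all certifiers | Non-monotone loss |
|---|---|---|---|---|
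| Yu and Liu [1] | two | no | no | yes |
| Xu, Guo and Wei [2], inductive variant | two | no | no | no |
| Nguyen et al. [3] | one | yes | no | partly |
| This paper | two | yes | exact | no |

### 2.1 Selective risk certification

One monotone parameter can be tuned without a multiplicity correction, as in tolerance limits [4] and risk-controlling prediction sets [5]. Abstention thresholds are usually handled by multiple testing [6, 7]. Our monotone two-threshold model is that of [2], whose inductive variant takes a union bound over the grid. Nguyen et al. [3] give uniform bands in one parameter and bound a ratio through its numerator and denominator. Relative deviation bounds for VC classes [8] remove the grid, at the price of logarithmic factors and unspecified constants.

### 2.2 Lower bounds

The lower bound in [1] concerns one Hoeffding construction, and that paper leaves the minimax question open. Aldirawi, Li and Guo [9] show that $\sqrt{\log m/n}$ is sharp for a particular non-selective rule. Liu et al. [10] study certification rates with a coverage floor under covariate shift. Cieślak and Czyżewski [11] determine, up to logarithms, the cost of the dual task of refuting every rule in a menu.

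### 2.3 Comparison and invariance arguments

Adler and Brown [12] used Gaussian comparison to find an extremal law for the limit of the bivariate empirical process. Lemma 7 follows that idea for a ratio. The replacement step in Lemma 4 is the standard proof that orthant orders survive convolution [13]; see also Huffer's queueing comparisons [14]. Reducing a procedure to an order-invariant one by Ramsey's theorem is an idea from decision-tree complexity [15]. The proof of Theorem 3 follows the first-passage calculations of Slepian [16] and Durbin [17].

**Positioning.** These tools are classical. To our knowledge, the least favourable score, the exact minimax margin and the multiplicity $2/\alpha$ are new.

## 3 Problem, Setup, and Algorithm

### 3.1 Problem and notation

Let $(X_i,Y_i)_{i\le n}$ be the certification split. A pair $(\lambda,\tau)$ accepts on $A_\tau=\{g(X)>\tau\}$, where it incurs loss $L_\lambda(X,Y)$ and earns a bounded value $v_\lambda(X,Y)$. Abstention costs $c$. The deployment quantities are
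$$
p_{\rm acc}(\tau)=\mathbb P(A_\tau),\qquad R_{\rm sel}(\lambda,\tau)=\mathbb E[L_\lambda\mid A_\tau],\qquad U_{\rm dep}(\lambda,\tau)=\mathbb E[v_\lambda\mathbf 1_{A_\tau}-c\mathbf 1_{A_\tau^c}].
$$
Fix $\alpha,\pi\in(0,1)$ and put $\beta=1-\alpha$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

### 3.2 Assumptions

**Assumption 1 (i.i.d.).** The observations are i.i.d. The score, loss, value and grid are fixed independently of them.

**Assumption 2 (Monotone loss).** $L_\lambda\in[0,1]$ is non-increasing in $\lambda$.

Unless stated otherwise, the grid is $\mathbb Q^2$. We consider three nested classes of laws for the score and loss.

- $\mathcal P_{\rm all}$ contains all laws satisfying the assumptions.
- $\mathcal P_{\rm rank}$ contains the *well-ranked* laws: $R_{\rm sel}(\lambda,\tau)$ is non-increasing in $\tau$ wherever it is defined.
- $\mathcal P_{\rm perf}$ contains the *perfect-score* laws: $X$ is real with any distribution, $g=-X$, and $L_\lambda=\mathbf 1\{X>\lambda\}$.

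### 3.3 The two errors and the minimax margin

Fix $\gamma\in(0,\alpha)$. A pair with $p_{\rm acc}\ge\pi$ is *unsafe* if $R_{\rm sel}>\alpha$, and *margin-feasible* if $R_{\rm sel}\le\alpha-\gamma$.

A *certifier* is any measurable, possibly randomised, map from the observed scores and losses to a set of pairs. Its *validity error* is the probability that this set contains an unsafe pair. Its *inclusion error* is the probability that it omits a margin-feasible pair. Each error is the supremum of the corresponding errors on finite subgrids.

The minimax margin $\gamma_n^*(\mathcal P)$ is the infimum of the $\gamma$ for which some certifier has both errors at most $\delta$ throughout $\mathcal P$. Pairs below the floor are left to a separate count test. Yu and Liu require inclusion only above $2\pi$, and our lower bounds apply to that requirement with $2\pi$ in place of $\pi$.

### 3.4 Algorithm

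Draw one independent uniform $\omega_i$ per observation and replace its losses by $\widetilde L_{i,\lambda}=\mathbf 1\{L_{i,\lambda}>\omega_i\}$. This preserves monotonicity and every selected risk. Let $s(\tau)$ count the accepted observations, and let $h(\lambda,\tau)$ count those among them with rounded loss zero.

A *staircase* is a non-decreasing map $r:\{0,\dots,n\}\to\{0,\dots,n+1\}$. A pair *passes* if $h\ge r(s)$ and *fails* otherwise. The *staircase rule* certifies the pairs that pass.

Let $U_1,\dots,U_n$ be independent uniforms on $(0,1)$, and let $N(t)=\#\{i:U_i\le t\}$. Define
$$
\begin{aligned}
\mathsf V(r)&=\mathbb P\big\{\exists p\in[\pi,1]:\ N(\beta p)\ge r(N(p))\big\},\\
\mathsf I_\gamma(r)&=\mathbb P\big\{\exists p\in[\pi,1]:\ N((\beta+\gamma)p)< r(N(p))\big\}.
\end{aligned}
$$
These numbers involve neither the data nor the grid. We write $U_{(j)}$ for the order statistics, with $U_{(0)}=0$ and $U_{(n+1)}=1$.

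**Algorithm 1 (Guarded staircase).** The inputs are a finite grid, a staircase $r$ and $\varepsilon\in(0,1/2)$.

1. Compute $s$, $h$ and the empirical utility $\bar u$ at each pair. Put $s_\pm=(1\pm\varepsilon)n\pi$.
2. Put $(\lambda,\tau)$ in $\widehat{\mathcal G}$ if $s(\tau)\ge s_+$ and $(\lambda,\tau')$ passes for every grid value $\tau'\ge\tau$ with $s(\tau')\ge s_-$.
3. Return a maximiser of $\bar u$ over $\widehat{\mathcal G}$, or INFEASIBLE if this set is empty.

## 4 Least Favourable Scores and the Minimax Margin

### 4.1 Main results

**Theorem 1 (Exact finite-sample characterisation).** For every $n\ge1$, $\gamma\in(0,\alpha)$ and $\delta_1,\delta_2\in[0,1]$, the following are equivalent.

- (a) Some certifier has validity error at most $\delta_1$ and inclusion error at most $\delta_2$ throughout $\mathcal P_{\rm rank}$.
- (b) Some certifier does so throughout $\mathcal P_{\rm perf}$.
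- (c) Some random staircase $r$ satisfies $\mathbb E\,\mathsf V(r)\le\delta_1$ and $\mathbb E\,\mathsf I_\gamma(r)\le\delta_2$.

In case (c), the staircase rule with $r$ drawn independently of the data satisfies (a).

The attainable errors are thus the points lying coordinatewise above a convex polygon, and mixing two staircases always suffices.

To describe the limit, let $W$ be a standard Brownian motion and put
$$
\xi_t=\frac{W(t)-W(\beta t)}{\sqrt\alpha},\qquad \Xi=\max_{\pi\le t\le1}\xi_t,\qquad \sigma_n=\sqrt{\frac{\alpha\beta}{n\pi}}.
$$
Let $z^*=z^*(\alpha,\pi,\delta)=\inf\{z:\mathbb P(\Xi\le z)\ge1-\delta\}$.

**Theorem 2 (Exact asymptotic margin).** Let $\alpha\le1/2$ and $0<\delta<1/2$. For every class $\mathcal P$ with $\mathcal P_{\rm perf}\subseteq\mathcal P\subseteq\mathcal P_{\rm all}$,
$$
\lim_{n\to\infty}\gamma_n^*(\mathcal P)/\sigma_n=2z^*.
$$
For each $z>z^*$ and all large $n$, the staircase $r(s)=\lceil(\beta+z\sigma_n)s\rceil$ attains margin $2z\sigma_n$ on $\mathcal P_{\rm all}$.

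**Theorem 3 (Effective grid size).** Put $t_0=\max(\beta,\pi)$. For every $x>0$,
$$
\frac2\alpha\Big[\bar\Phi(x)-\bar\Phi\big(x/\sqrt{t_0}\big)\Big]\ \le\ \mathbb P(\Xi\ge x)\ \le\ \frac2\alpha\big(1+x^{-2}\big)\bar\Phi(x).
$$
Hence $\mathbb P(\Xi\ge x)\sim(2/\alpha)\bar\Phi(x)$ as $x\to\infty$. Moreover, $z^*\sim\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$ with $\pi,\delta$ fixed.

### 4.2 Chain comparison lemma

**Lemma 4 (Chain comparison).** Let $A_1\subseteq\dots\subseteq A_d$ and $C_1\subseteq\dots\subseteq C_d$ be events in a probability space $\Omega$, with $C_j\subseteq A_j$. Given $n$ i.i.d. observations, say that $j$ passes if the sample counts satisfy $\#C_j\ge r(\#A_j)$.

Replace the observations by uniforms, $A_j$ by $(0,\mathbb P(A_j)]$, and $C_j$ by $(0,\mathbb P(C_j)]$. Then neither the probability that some index passes nor the probability that some index fails decreases.

*Proof.* Replace one observation at a time. Condition on the other $n-1$, some of which may already have been replaced. Suppose they contribute $h$ to $\#C_j$ and $s$ to $\#A_j$. According as the remaining observation lies in $A_j^c$, $C_j$ or $A_j\setminus C_j$, index $j$ fails exactly when
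$$
h<r(s),\qquad h+1<r(s+1),\qquad\text{or}\qquad h<r(s+1).
$$
Each of the first two conditions implies the third. The set $D_j$ of values that make $j$ fail is therefore one of $\emptyset$, $A_j\setminus C_j$, $A_j$, $\Omega\setminus C_j$ and $\Omega$.

In all cases $D_j=A_j'\setminus C_j'$, where $C_j'\subseteq A_j'$, $A_j'\in\{\emptyset,A_j,\Omega\}$ and $C_j'\in\{\emptyset,C_j\}$. The sets $A_j'$ are totally ordered by inclusion, and so are the sets $C_j'$. For a uniform observation, the corresponding set is the interval $D_j^*=(\mathbb P(C_j'),\mathbb P(A_j')]$.

The intersection of the $D_j$ is the smallest $A_j'$ minus the largest $C_j'$. Thus
$$
\mathbb P\Big(\bigcap_jD_j\Big)\ge\Big(\min_j\mathbb P(A_j')-\max_j\mathbb P(C_j')\Big)_+=\Big|\bigcap_jD_j^*\Big|.
$$
So the replacement does not increase the probability that all indices fail.

For the union, discard the empty intervals, which correspond to null sets. Group the other indices by the connected components of $\bigcup_jD_j^*$. Within a group, every $D_j$ lies in the largest $A_j'$ minus the smallest $C_j'$. The latter set is contained in the former, so the difference has probability equal to the length of the component. Summing gives $\mathbb P(\bigcup_jD_j)\le|\bigcup_jD_j^*|$. So the replacement does not decrease the probability that some index fails. ∎

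**Remark 5.** Because the denominator is random, the comparison needs the $C_j$ to be nested. Take $n=1$ and $r\equiv1$, so that $\mathsf V(r)=1-\alpha$. Let $X$ be uniform and $L_\lambda=\mathbf 1\{X>\lambda\}$, but reverse the score to $g=X$. A pair with $\lambda$ just above $X_1$ and $\tau$ just below $\min(X_1,1-\pi)$ passes. It is unsafe when $1-X_1>\alpha\pi$, which has probability $1-\alpha\pi>\mathsf V(r)$. This is the reason for the guard in Algorithm 1.

### 4.3 Reduction to counts

The next lemma shows that the numerical values of the data cannot improve worst-case performance.

**Lemma 6 (Reduction to counts).** Suppose a certifier has errors at most $(\delta_1,\delta_2)$ under every perfect-score law with finite support in $\mathbb N$. Then condition (c) of Theorem 1 holds.

*Proof.* Write pairs as $(\lambda,u)$ with $u=-\tau$, so that acceptance means $X<u$. A *type* is a pair of integers $t=(h,s)$ with $0\le h\le s\le n$.

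**Step 1: homogenisation.** An *$\ell$-frame* is a set $S$ of $n+(n+1)\ell$ positive integers. Its elements of ranks $\ell+1,2(\ell+1),\dots,n(\ell+1)$ form its *sample*. The others are *probes*, and they form $n+1$ blocks of size $\ell$, numbered $0,\dots,n$.

Run the certifier on the sample of $S$, presented in uniformly random order. Let $\Pi(S)$ be the random set of types $(h,s)$ for which *every* pair $\lambda<u$, with $\lambda$ in block $h$ and $u$ in block $s$, is certified.

Ramsey's theorem states that any finite colouring of the subsets of a fixed finite size of an infinite set is constant on some infinite subset. The law of $\Pi(S)$ lies in a fixed finite-dimensional simplex, so we may colour frames by the pieces of a fine partition of that simplex. Repeating this gives infinite sets $H_1\supseteq H_2\supseteq\cdots$ such that, for each $\ell\le k$, the laws arising from $\ell$-frames in $H_k$ have total-variation diameter at most $1/k$. By compactness, there are laws $\nu_\ell$ with
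$$
d_{\rm TV}\big(\operatorname{law}\Pi(S),\nu_\ell\big)\le1/k\qquad\text{for all $k\ge\ell$ and all $\ell$-frames }S\subset H_k. \tag{1}
$$
Deleting probes can only enlarge $\Pi(S)$. Hence $q_\ell(t):=\nu_\ell\{\Pi:t\in\Pi\}$ is non-increasing in $\ell$, and so converges.

**Step 2: a hard law.** Fix $M\ge2$ and put $k=M(M+1)$. Choose $x_1<\dots<x_M$ in $H_k$ so that each of the $M+1$ open intervals they determine contains at least $k$ elements of $H_k$. Call these intervals *cells*, numbered $0,\dots,M$.

Let $X_l=x_{\lceil MU_l\rceil}$ for $l\le n$. A pair with $\lambda$ in cell $i$ and $u$ in cell $j\ge\max(i,1)$ has acceptance $j/M$ and risk $1-i/j$. For $i\le j$ and $j\ge\pi M$, we therefore call $(i,j)$ unsafe if $i<\beta j$, and feasible if $i\ge(\beta+\gamma)j$. Its type is $(N(i/M),N(j/M))$.

For a set $\Pi$ of types, define two events:

- $V_M(\Pi)$: some unsafe $(i,j)$ has its type in $\Pi$.
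- $I_M(\Pi)$: some feasible $(i,j)$ has its type outside $\Pi$.

The $X_l$ are distinct with probability at least $1-n^2/M$. On that event, condition on the unordered $U_l$. Choose a $k$-frame $S\subset H_k$ with sample $\{X_l\}$ whose probes all lie in cells, at least $M$ in each cell. This is possible because every gap of the sample contains between $1$ and $M+1$ cells.

**Step 3: validity.** If $V_M(\Pi(S))$ occurs, the certifier has certified an unsafe pair of probes. By (1),
$$
\delta_1\ge\sum_\Pi\nu_k(\Pi)\,\mathbb P(V_M(\Pi))-\frac1k-\frac{n^2}M. \tag{2}
$$

**Step 4: inclusion.** For each type $t=(h,s)$ of a feasible $(i,j)$, fix one such $(i,j)$. If $h=s$, take $i=j$, which is still feasible and has the same type. Delete probes from $S$ to obtain an $M$-frame $S_t$ whose block $h$ lies in cell $i$ and whose block $s$ lies in cell $j$. These choices do not depend on the certifier's output.

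Since $\Pi(S)\subseteq\Pi(S_t)$, (1) bounds the conditional probability of $t\in\Pi(S_t)\setminus\Pi(S)$ by $q_M(t)-q_k(t)+2/k$. If $t\notin\Pi(S_t)$, the certifier has omitted a margin-feasible pair. Therefore
$$
\delta_2\ge\sum_\Pi\nu_k(\Pi)\,\mathbb P(I_M(\Pi))-\frac1k-\frac{n^2}M-\sum_t\Big(q_M(t)-q_k(t)+\frac2k\Big). \tag{3}
$$
All the subtracted terms in (2) and (3) vanish as $M\to\infty$.

**Step 5: passage to a staircase.** For each $\Pi$, define
$$
r_\Pi(s)=\min\{h:(h,s')\in\Pi\text{ for some }s'\ge s\},\qquad\min\emptyset=n+1.
$$
This map is non-decreasing.

Suppose the event defining $\mathsf V(r_\Pi)$ occurs. Then, almost surely, some $(h,s')\in\Pi$ satisfies $U_{(h)}<\beta U_{(s'+1)}$ and $U_{(s'+1)}>\pi$. For large $M$, the indices $i=\lceil MU_{(h)}\rceil$ and $j=\lceil MU_{(s'+1)}\rceil-1$ witness $V_M(\Pi)$.

Suppose the event defining $\mathsf I_\gamma(r_\Pi)$ occurs at $p$. Then $(N((\beta+\gamma)p),N(p))\notin\Pi$. By right-continuity of $N$, the indices $j=\lceil Mp\rceil$ and $i=\lceil(\beta+\gamma)j\rceil$ witness $I_M(\Pi)$ for large $M$.

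Let $M\to\infty$ along a subsequence on which $\nu_k$ converges to some $\nu$. Fatou's lemma in (2) and (3) shows that $r_\Pi$, with $\Pi\sim\nu$, satisfies (c). ∎

### 4.4 Proof of Theorem 1

Condition (a) implies (b), and (b) implies (c) by Lemma 6. For (c) ⇒ (a), it suffices to show that a fixed staircase has errors at most $\mathsf V(r)$ and $\mathsf I_\gamma(r)$ under every well-ranked law, on every finite subgrid.

**Validity.** For each $\tau$ having an unsafe pair, let $\lambda(\tau)$ be its largest unsafe $\lambda$. If any unsafe pair at $\tau$ passes, then $(\lambda(\tau),\tau)$ passes. Since the law is well-ranked, $\lambda(\tau)$ does not decrease as $\tau$ decreases. Hence both $A_\tau$ and
$$
C_\tau=A_\tau\cap\{\widetilde L_{\lambda(\tau)}=0\}
$$
grow as $\tau$ decreases, and Lemma 4 applies. Because $\mathbb P(C_\tau)<\beta\,\mathbb P(A_\tau)$, a pass in the uniform model implies the event defining $\mathsf V(r)$.

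**Inclusion.** At each $\tau$ having a margin-feasible pair, take the smallest margin-feasible $\lambda$. If any margin-feasible pair at $\tau$ fails, this one fails. These values also do not decrease as $\tau$ decreases, so Lemma 4 applies again. Now $\mathbb P(C_\tau)\ge(\beta+\gamma)\mathbb P(A_\tau)$, so a failure in the uniform model implies the event defining $\mathsf I_\gamma(r)$. ∎

### 4.5 Proof of Theorem 2

We use four standard results.

- **Uniform central limit theorem** [18, §2.8]. Over a bounded, pointwise measurable VC-subgraph class, $\mathbb G_n=\sqrt n(P_n-P)$ converges to the $P$-Brownian bridge in bounded-Lipschitz distance and is asymptotically $L_2(P)$-equicontinuous. Both statements hold uniformly in $P$.
- **Slepian's inequality** [19]. Among centred Gaussian vectors with the same variances, larger covariances give a stochastically smaller maximum.
- **Ehrhard's inequality** [20]. If $G$ is the distribution function of a non-degenerate Gaussian vector, then $\Phi^{-1}\circ G$ is concave.
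- **Le Cam's third lemma** [21, Ch. 6]. Suppose statistics and likelihood ratios converge jointly in law under reference measures, and the limiting ratio has mean one. Under the alternatives, the statistics then converge to the limit law tilted by that ratio.

The obstruction in Remark 5 disappears at the level of covariances.

**Lemma 7 (Covariance comparison).** Let $\alpha\le1/2$, and let $A\subseteq A'$ have probabilities $0<p\le q$. Let $B,B'$ be events, one containing the other, with $\mathbb P(B\mid A)=\mathbb P(B'\mid A')=\alpha$. Then
$$
\mathbb E\big[\mathbf 1_A(\mathbf 1_B-\alpha)\,\mathbf 1_{A'}(\mathbf 1_{B'}-\alpha)\big]\ge\beta(p-\beta q)_+.
$$
Equality holds under the uniform law for $A=(0,p)$, $A'=(0,q)$, $B=(\beta p,1)$ and $B'=(\beta q,1)$.

*Proof.* Put $x=\mathbb P(A\cap B')$. The expectation equals $\min(x,\alpha p)-\alpha x$. Since $\mathbb P(A'\cap B')=\alpha q$ and $\mathbb P(A'\setminus A)=q-p$,
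$$
(p-\beta q)_+\le x\le\min(p,\alpha q).
$$
If $x\le\alpha p$, the expectation is $\beta x$, which gives the bound and the equality case. Otherwise it is $\alpha(p-x)\ge\alpha(p-\alpha q)_+$. This suffices because $\alpha(p-\alpha q)-\beta(p-\beta q)=(\beta-\alpha)(q-p)\ge0$. ∎

**Upper bound.** Fix $z>z^*$, put $\gamma=2z\sigma_n$, and take $n$ large enough that $\gamma<\alpha$. Fix a law and a finite subgrid with levels $\lambda_1<\dots<\lambda_d$. Let $S=\sum_j\widetilde L_{\lambda_j}+\omega'$, where $\omega'$ is an independent uniform. Then $\{\widetilde L_{\lambda_j}=1\}=\{S>j\}$, and $S$ is atomless given $A_\tau$.

For each $\tau$ with $p=p_{\rm acc}(\tau)\ge\pi$, let $y_\tau$ and $y_\tau'$ be the smallest $y$ at which $\mathbb P(S>y\mid A_\tau)$ equals $\alpha$ and $\alpha-\gamma$, respectively. Define
$$
\zeta_\tau=\frac1p\sqrt{\frac\pi{\alpha\beta}}\;\mathbf 1_{A_\tau}\big(\mathbf 1\{S>y_\tau\}-\alpha\big), \tag{4}
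$$
and define $\zeta_\tau'$ in the same way from $y_\tau'$. With $\hat p=s(\tau)/n$, monotonicity gives two implications:

- If an unsafe pair at $\tau$ passes, then $-\mathbb G_n\zeta_\tau\ge z\hat p/p$.
- If a margin-feasible pair at $\tau$ fails, then $\mathbb G_n\zeta_\tau'>2z-z\hat p/p$.

These functions of $(g,S)$ are bounded multiples of members of one fixed VC-subgraph class on $\mathbb R^2$, and $P(\zeta_\tau'-\zeta_\tau)^2=O(\gamma)$. Hence $\hat p/p\to1$ and $\mathbb G_n(\zeta_\tau'-\zeta_\tau)\to0$ in probability, uniformly in $\tau$, the law and the subgrid.

The function $\zeta_\tau$ has mean zero and variance $\pi/p=\operatorname{Var}\xi_{\pi/p}$. By Lemma 7, the covariance at acceptances $p\le q$ is at least
$$
\frac1\alpha\Big(\frac\pi q-\beta\frac\pi p\Big)_+=\operatorname{Cov}(\xi_{\pi/p},\xi_{\pi/q}). \tag{5}
$$
Take any $z'\in(z^*,z)$. The uniform central limit theorem and Slepian's inequality bound both worst-case errors by $\mathbb P(\Xi>z')+o(1)$.

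The distribution function of $\Xi$ is log-concave, is everywhere below one, and tends to one. It is therefore strictly increasing wherever it is positive. So $\mathbb P(\Xi>z')<\delta$, which proves the upper bound.

**Lower bound.** Suppose that, along a subsequence, certifiers attain margin $\kappa\sigma_n$ on $\mathcal P_{\rm perf}$. We show that $\kappa\ge2z^*$.

*(a) Local alternatives.* Fix rationals $\pi<u_1<\dots<u_d\le1$. Under uniform $X$, let $\zeta_j$ be the function (4) with $A_\tau=\{X<u_j\}$, $S=X$ and $y_\tau=\beta u_j$. By the equality case of Lemma 7, the covariance matrix $\Sigma$ of $\zeta=(\zeta_j)_j$ is that of $(\xi_{\pi/u_j})_j$. It is invertible because the $\zeta_j$ have strictly increasing supports.

For $\mu\in\mathbb R^d$, put $\theta=\Sigma^{-1}\mu$. For large $n$, give $X$ the density $1+\theta^\top\zeta/\sqrt n$ on $(0,1)$. Its distribution function $F$ satisfies $\beta F(u_j)-F(\beta u_j)=u_j\sigma_n\mu_j$, and the density tends uniformly to one. Thus $F(u_j)\ge\pi$ eventually, and for each fixed real $a$,
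$$
R_{\rm sel}\big(u_j(\beta+a\sigma_n),-u_j\big)=\alpha+\sigma_n(\mu_j-a)+o(\sigma_n).
$$

Let $\hat\lambda_j\in[-\infty,\infty]$ be the infimum of the $\lambda$ certified at $\tau=-u_j$. Put $\Theta_{n,j}=(\hat\lambda_j/u_j-\beta)/\sigma_n$. Validity and inclusion imply that, for each $\epsilon>0$ and all large $n$,
$$
\mathbb P_\mu(\Theta_n\ge\mu-\epsilon\mathbf 1)\ge1-\delta,\qquad\mathbb P_\mu\big(\Theta_n\le\mu+(\kappa+\epsilon)\mathbf 1\big)\ge1-\delta. \tag{6}
$$
Vector inequalities are coordinatewise.

*(b) The limit experiment.* Put $\Delta_n=n^{-1/2}\sum_i\zeta(X_i)$. The log-likelihood ratio against the uniform law is $\theta^\top\Delta_n-\theta^\top\Sigma\theta/2+o_P(1)$. Pass to a subsequence on which $(\Delta_n,\Theta_n)$ converges in law in $\mathbb R^d\times[-\infty,\infty]^d$ under $\mu=0$.

By Le Cam's third lemma, it converges under every $\mu$. In the limit, $\Delta\sim\mathcal N(\mu,\Sigma)$, and the law of $\Theta$ given $\Delta$ does not depend on $\mu$. The sets in (6) are closed, so (6) holds in the limit, and then also with $\epsilon=0$.

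*(c) Averaging over $\mu$.* For $\rho\in(0,1)$, give $\mu$ the prior $\mathcal N(0,\frac\rho{1-\rho}\Sigma)$. Its posterior given $(\Delta,\Theta)$ is $\mathcal N(\rho\Delta,\rho\Sigma)$. Let $G$ be the distribution function of $\mathcal N(0,\rho\Sigma)$, and put $y=\Theta-\rho\Delta$. Adding the two inequalities in (6) gives
$$
2(1-\delta)\le\mathbb E\big[G(y)+G(\kappa\mathbf 1-y)\big].
$$

Put $b=\Phi^{-1}(G(\kappa\mathbf 1/2))$. For finite $y$, Ehrhard's inequality bounds the bracket by $\Phi(b+x)+\Phi(b-x)$ for some $x\ge0$. If $b\ge0$, this expression is non-increasing in $x$, so it is at most $2\Phi(b)$. If $b<0$, it is at most $1$. When $y$ has an infinite coordinate, one term of the bracket vanishes and the bound $1$ again applies.

Hence $2(1-\delta)\le\max\{1,2G(\kappa\mathbf 1/2)\}$. Since $\delta<1/2$, we get $G(\kappa\mathbf 1/2)\ge1-\delta$. Let $\rho\uparrow1$, and then let the $u_j$ exhaust the rationals in $(\pi,1]$. Continuity of $\xi$ gives $\mathbb P(\Xi\le\kappa/2)\ge1-\delta$, so $\kappa\ge2z^*$. ∎

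### 4.6 Proof of Theorem 3

Take $0<\beta b\le a<b$. The intervals $[\beta a,\beta b]$ and $[a,b]$ have disjoint interiors. Given $W$ at their endpoints, $\xi$ on $[a,b]$ is therefore a Brownian bridge with variance rate $(1+\beta)/\alpha$.

For a bridge started from $w$ at time $a$, the first hitting time of $x$ has density at $t$ equal to $|x-w|/(t-a)$ times the density at $x$ of its position at time $t$. Let $H$ be the event that $\xi$ hits $x$ in $[a,b]$, and let $\varphi_t$ be the $\mathcal N(0,t)$ density. Averaging over the endpoints gives
$$
\mathbb P(H,\xi_a<x)-\mathbb P(H,\xi_a>x)=\int_a^b\frac{\mathbb E[x-\xi_a\mid\xi_t=x]}{t-a}\,\varphi_t(x)\,dt.
$$
Since $\operatorname{Cov}(\xi_a,\xi_t)=(a-\beta t)/\alpha$, the fraction equals $x/(\alpha t)$. Also $\frac d{dt}\bar\Phi(x/\sqrt t)=\frac x{2t}\varphi_t(x)$. Hence
$$
\mathbb P(H,\xi_a<x)-\mathbb P(H,\xi_a>x)=\frac2\alpha\Big[\bar\Phi(x/\sqrt b)-\bar\Phi(x/\sqrt a)\Big]. \tag{7}
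$$
Taking $[a,b]=[t_0,1]$ proves the lower bound.

If $\Xi\ge x$, then, since $\xi_0=0$, the first hit of $x$ occurs in some interval $(\beta^{j+1},\beta^j]$ with $j\ge0$ and $\xi_{\beta^{j+1}}<x$. Summing (7) over these intervals gives
$$
\mathbb P(\Xi\ge x)\le\frac2\alpha\bar\Phi(x)+\sum_{j\ge1}\bar\Phi(x\beta^{-j/2}).
$$
The function $e^{y^2/2}\bar\Phi(y)$ is decreasing, and $\beta^{-j}-1\ge j\alpha$. The last sum is thus at most $\bar\Phi(x)\sum_{j\ge1}e^{-j\alpha x^2/2}\le2\bar\Phi(x)/(\alpha x^2)$. This proves the upper bound, which also gives $z^*\le(1+o(1))\sqrt{2\log(1/\alpha)}$.

Finally, fix $t_1\in[\pi,1)$. The variables $\xi_{\beta^j}$ with $t_1\le\beta^j\le1$ are independent, have variance at least $t_1$, and number $\Theta(1/\alpha)$. Their maximum shows that $z^*\ge(1-o(1))\sqrt{2t_1\log(1/\alpha)}$. Let $t_1\uparrow1$. ∎

### 4.7 The joint certificate and its delta ledger

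Let $\gamma_u$ be any radius for which $\max|\bar u-U_{\rm dep}|\le\gamma_u$ over the grid with probability at least $1-\delta_u$. The radius in [1] is one choice. Let $\mathsf I_\gamma^-(r)$ denote $\mathsf I_\gamma(r)$ computed with floor $(1-2\varepsilon)\pi$.

**Table 2.** Delta ledger for Algorithm 1.

| Event | Failure probability | Laws covered |
|---|---|---|
| U1: acceptance counts | $4e^{-\varepsilon^2n\pi/4}$ | all |
| U2: risk validity | $\mathsf V(r)$ | all |
| U3: utility closeness | $\delta_u$ | all |
| U4: inclusion | $\mathsf I_\gamma^-(r)$ | well-ranked |

**Corollary 8 (Joint certificate).** Under every law in $\mathcal P_{\rm all}$, except with probability at most the sum of rows U1–U3, any pair returned by Algorithm 1 satisfies
$$
R_{\rm sel}\le\alpha,\qquad p_{\rm acc}\ge\pi,\qquad U_{\rm dep}\ge\bar u-\gamma_u\ge\max_{\widehat{\mathcal G}}U_{\rm dep}-2\gamma_u.
$$
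Under a well-ranked law, at the further cost of row U4, $\widehat{\mathcal G}$ contains every pair with $R_{\rm sel}\le\alpha-\gamma$ and $p_{\rm acc}\ge(1+2\varepsilon)\pi$.

*Proof.* Event U1 consists of four implications, for all $\tau$:
$$
\begin{aligned}
p_{\rm acc}\ge\pi&\Rightarrow s\ge s_-,&\qquad p_{\rm acc}<\pi&\Rightarrow s<s_+,\\
p_{\rm acc}\ge(1+2\varepsilon)\pi&\Rightarrow s\ge s_+,&p_{\rm acc}<(1-2\varepsilon)\pi&\Rightarrow s<s_-.
\end{aligned}
$$
Acceptance sets are nested, so each implication needs checking at only one threshold. A Chernoff bound gives failure probability at most $e^{-\varepsilon^2n\pi/4}$ for each. On U1, every pair in $\widehat{\mathcal G}$ has $p_{\rm acc}\ge\pi$.

Define $\lambda(\tau)$ as in Section 4.4. Call $\tau$ a *record* if $\lambda(\tau)\ge\lambda(\tau')$ for all $\tau'\ge\tau$ at which $\lambda(\tau')$ is defined. The record pairs $(\lambda(\tau),\tau)$ satisfy the hypotheses of Lemma 4 under any law. So, except with probability $\mathsf V(r)$, no record pair passes. This is U2.

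Suppose an unsafe $(\lambda,\tau)$ lies in $\widehat{\mathcal G}$, and let $\tau'$ maximise $\lambda(\cdot)$ over thresholds at least $\tau$. Then $\tau'$ is a record, and $s(\tau')\ge s_-$ on U1. By the guard, $(\lambda,\tau')$ passes. Since $\lambda\le\lambda(\tau')$, the record pair passes too, contradicting U2.

The utility inequalities follow from U3 and the choice of a maximiser, as in [1].

For inclusion, take a pair as in the statement. On U1 it has $s\ge s_+$, and every pair checked by its guard has acceptance at least $(1-2\varepsilon)\pi$. Under a well-ranked law, those pairs also have risk at most $\alpha-\gamma$. By Section 4.4, all such pairs pass except with probability $\mathsf I_\gamma^-(r)$. ∎

### 4.8 Lower bound for a single returned pair

A procedure could return one pair without certifying a whole set. The utility guarantee still forces the logarithm.

**Proposition 9 (Single-pair lower bound).** Let $\alpha,\pi\le1/2$ and $\gamma\le\alpha/2$. There are a finite grid and a value function, with $c=0$, for which the following holds. Suppose that under every perfect-score law, with probability at least $1-\delta$, a procedure does one of two things:

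- It returns a pair with $R_{\rm sel}\le\alpha$ whose utility falls short of that of every margin-feasible pair by less than $\alpha\pi/2$.
- It returns INFEASIBLE, and no margin-feasible pair exists.

Then
$$
\gamma^2\ge\frac{\alpha\beta}{2n\pi}\Big[(1-\delta)\log\frac1{2\alpha\delta}-\log2\Big].
$$

*Proof.* Let $K=\lceil\log2/\log(1/\beta)\rceil$, so that $K\ge1/(2\alpha)$ and $\beta^{K-1}>1/2$. Use $\lambda\in\{0,\dots,K\}$ and the acceptance sets $\{X\le j\}$ for $1\le j\le K$. Put $v_\lambda=L_\lambda$. This describes a prediction set that is empty when $X>\lambda$ and full otherwise, with a reward for small sets.

Let $X\in\{0,\dots,K+1\}$ with $\mathbb P(X\le K)=2\pi$. Specify its law by $\eta_j=\mathbb P(X=j\mid X\le j)$ for $1\le j\le K$. Under $P_0$, all $\eta_j$ equal some $\alpha'>\alpha$. Under $P_j$, change only $\eta_j$, to $\alpha-\gamma$. For $\alpha'$ close to $\alpha$, $P_j(X\le j)\in[\pi,2\pi]$.

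Let $e_j$ be the pair with $\lambda=j-1$ and acceptance set $\{X\le j\}$. Under $P_j$ it is margin-feasible and has utility at least $\alpha\pi/2$. Any pair of positive utility that accepts $\{X\le i\}$ has $\lambda<i$ and risk
$$
1-\prod_{\lambda<l\le i}(1-\eta_l)\ \ge\ \max_{\lambda<l\le i}\eta_l.
$$
Under $P_j$, this exceeds $\alpha$ unless the pair is $e_j$. The procedure must therefore return $e_j$ with $P_j$-probability at least $1-\delta$.

Under $P_0$, every $e_j$ has risk above $\alpha$, so some $e_j$ is returned with probability at most $\delta/K$. For this $j$, the data-processing inequality gives
$$
(1-\delta)\log(K/\delta)-\log2\le n\,\mathrm{KL}(P_j\|P_0)\le2n\pi\,\mathrm{kl}(\alpha-\gamma,\alpha'),
$$
where $\mathrm{kl}$ is the Bernoulli divergence. Let $\alpha'\downarrow\alpha$ and use $\mathrm{kl}(\alpha-\gamma,\alpha)\le\gamma^2/(\alpha\beta)$. ∎

## 5 Numerical Instantiation

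The numbers below are evaluations of formulas. No experiments were run.

**The zero-error rule.** Let $r(s)=s$ for $s\ge s_0$, and $r(s)=s+1$ otherwise. The ratios $U_{(s)}/U_{(s+1)}$ are independent, and each falls below $\beta$ with probability $\beta^s$. Hence
$$
\mathsf V(r)\le1-\prod_{s=s_0}^n(1-\beta^s),
$$
with equality in the limit $\pi\downarrow0$. For $\alpha=0.05$ and large $n$, the right side exceeds $0.62$ at $s_0=59$ and still exceeds $0.05$ at $s_0=116$. At $s_0=117$ it is at most $\beta^{117}/\alpha<0.05$ for every $n$. For a score independent of the loss, the validity error is at most $\beta^{s_0}$, so $59$ suffices.

**Leading constants.** Table 3 gives the coefficient of $1/\sqrt{n\pi}$ in the margin at the two operating points of [1]. The bounds on $z^*$ come from Theorem 3. The last column is asymptotic and assumes a monotone loss, which [1] does not.

**Table 3.** Leading coefficient of the risk margin.

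| $(\alpha,\delta)$ | $m$ in [1] | Coefficient in [1] | $2/\alpha$ | $z^*$ | Minimax coefficient, infinite grid |
|---|---|---|---|---|---|
| $(0.05,0.05)$ | 35 | 13.1 | 40 | $\le3.06$ | $\le1.34$ |
| $(0.10,0.10)$ | 15 | 12.1 | 20 | $\le2.63$ | $\le1.58$ |

## 6 Discussion

**Uninformative scores.** If the score is independent of the loss, the covariance of the functions (4) is $\pi/q$ rather than (5). The limit is then a Brownian motion, whose maximum has tail at most $2\bar\Phi(x)$. Making the score perfect raises the multiplicity from $2$ to $2/\alpha$.

**Variance adaptivity.** Suppose the loss takes only the values $a$ and $1$, where $0\le a<\alpha\le1/2$. At risk $\alpha$, its variance on accepted inputs is $\varsigma^2=(\alpha-a)\beta$. An affine change gives the binary problem with target $\alpha'=(\alpha-a)/(1-a)$. By Theorem 2, the minimax margin is asymptotic to $2z^*(\alpha',\pi,\delta)\,\varsigma/\sqrt{n\pi}$. By Theorem 3, this $z^*$ grows like $\sqrt{2\log(1/\varsigma^2)}$ as $\varsigma\to0$. So the factor $\log(m/\delta)$ in a variance-adaptive margin cannot be replaced by any function of $(\alpha,\pi,\delta)$ alone.

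**Scope and limitations.** The upper bounds require a monotone loss. Exact minimaxity at fixed $n$ is proved for well-ranked laws. For arbitrary scores we prove finite-sample validity and, for $\alpha\le1/2$, the exact asymptotic margin. The optimisation in Theorem 1 is finite but exponentially large, and we give no efficient algorithm for it. The lower bounds concern procedures that see only the $n$ labelled observations. Proposition 9 uses a value that depends on $\lambda$, and does not identify the exact single-pair constant.

## 7 Conclusion

When both thresholds of a selective predictor are tuned under a monotone loss, a perfect confidence score is the hardest to certify. Among well-ranked scores this holds at every sample size, and staircase rules are exactly minimax. Among all scores it holds asymptotically for $\alpha\le1/2$, with margin $2z^*\sqrt{\alpha(1-\alpha)/(n\pi)}$. The resulting multiplicity is set by the risk target: at high confidence, the entire threshold plane costs as much as $2/\alpha$ tests.

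## References

[1] X. Yu and J. Liu. A joint finite-sample certificate for adaptive selective conformal risk control. arXiv:2606.08517, 2026.

[2] Y. Xu, W. Guo and Z. Wei. Selective conformal risk control. arXiv:2512.12844, 2025.

[3] D. T. Nguyen, R. Pathak, A. N. Angelopoulos, S. Bates and M. I. Jordan. Data-adaptive tradeoffs among multiple risks in distribution-free prediction. arXiv:2403.19605, 2024.

[4] S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.* 12, 1941.

[5] S. Bates, A. Angelopoulos, L. Lei, J. Malik and M. I. Jordan. Distribution-free, risk-controlling prediction sets. *J. ACM* 68, 2021.

[6] Y. Geifman and R. El-Yaniv. Selective classification for deep neural networks. *NeurIPS*, 2017.

[7] A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan and L. Lei. Learn then test: calibrating predictive algorithms to achieve risk control. *Ann. Appl. Statist.* 19, 2025.

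[8] Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.* 62, 2001.

[9] T. Aldirawi, Y. Li and W. Guo. Conformal risk control under non-monotone losses: theory and finite-sample guarantees. arXiv:2604.01502, 2026.

[10] J. Liu, D. Qiao, Y. Zhang and X. Chen. Certify or refuse: a cross-model map for selective risk control with coverage floors under covariate shift. arXiv:2608.10893, 2026.

[11] D. Cieślak and A. Czyżewski. The price of choice in selective prediction. arXiv:2610.29067, 2026.

[12] R. J. Adler and L. D. Brown. Tail behaviour for suprema of empirical processes. *Ann. Probab.* 14, 1986.

[13] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[14] F. Huffer. Inequalities for the M/G/∞ queue and related shot noise processes. Technical Report 351, Department of Statistics, Stanford University, 1984.

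[15] S. Moran, M. Snir and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32, 1985.

[16] D. Slepian. First passage time for a particular Gaussian process. *Ann. Math. Statist.* 32, 1961.

[17] J. Durbin. The first-passage density of a continuous Gaussian process to a general boundary. *J. Appl. Probab.* 22, 1985.

[18] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[19] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 1962.

[20] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 1983.

[21] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
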